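# How Late Can a Gaussian Start Be? Sharp Limits Before Symmetry Breaking in Generative Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian late start of Raya and Ambrogioni replaces the first phase of a diffusion sampler, which precedes symmetry breaking, by one draw from a fitted Gaussian. We determine how much of this phase can be skipped in the worst case. We assume exact scores, continuous time, and centered data on a sphere of radius $\sqrt n$, scaled so that the first phase lasts until a constant signal-to-noise ratio (SNR). The threshold starting SNR for accurate generation in total variation is $2\log n/n$ if the origin is a stable fixed point during this phase. It is of order $n^{-1/2}$ if the origin is the only fixed point, and of order $n^{-1/6}$ if the potential is convex. Below each threshold, the stochastic sampler with the fitted Gaussian is accurate for all such data. Above it, we construct data on which it fails for every centered Gaussian start that contains the forward noise, however the covariance is tuned. In the second construction, all such starts nearly lose all but three of $K$ equally likely classes. In normalized Wasserstein distance the first two thresholds are unchanged, while for convex potentials in dimension $O(n)$ every vanishing starting SNR suffices.

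## 1 Introduction

Generative diffusion models (Ho et al., 2020; Song et al., 2021) spend many of their steps at noise levels where the sample shows no visible structure. Raya and Ambrogioni (2023) explained this through spontaneous symmetry breaking: the state fluctuates around a central fixed point, and a datum is selected once that point becomes unstable. They argued that the state is nearly Gaussian until then, and proposed to start the sampler shortly before the instability from a Gaussian with the correct mean and covariance. This improved both the quality and the diversity of fast samplers. The starting time was found by a search, which leaves open what the absence of symmetry breaking guarantees and whether a better covariance would allow a later start.

Statistical physics suggests that a symmetric phase can be understood in three ways. The symmetric state may be only locally stable, like a supercooled liquid. It may be the only equilibrium. Or the whole energy landscape may be convex. In the two-point model that motivates the late start, these properties end at the same instant. In high dimension they can end at very different times.

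In this paper, we show that each property has its own sharp threshold for the late start (Table 1). A bound that uses only the norm of the data permits an SNR much smaller than $1/n$, and the first phase lasts until an SNR of order one. On a logarithmic scale, the fraction of this interval that the stochastic sampler can always skip in total variation is exactly $0$, $1/2$ or $5/6$.

| During the first phase | Initial error (TV) | Output error (TV) | Output error ($W_2/\sqrt n$) |
|---|---|---|---|
| the origin is stable | $2\log n/n$ | $2\log n/n$ | $2\log n/n$ |
| the origin is the only fixed point | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| the potential is convex | $n^{-1/3}$ | $n^{-1/6}$ | $1$ (in dimension $O(n)$) |

**Table 1: Worst-case thresholds for the starting SNR**, for centered data of norm $\sqrt n$ and exact dynamics. The first row is sharp including the constant, and the others are sharp in order. The fitted Gaussian attains every entry. No centered Gaussian start containing the forward noise improves on any of them.

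## 2 Preliminaries

**Notation.** The datum $Y\in\mathbb R^D$ has law $\mu$, mean zero and covariance $\Sigma$. The vector $Z$ is an independent standard Gaussian. We write $\mathrm{TV}\in[0,1]$ for total variation, $W_2$ for the quadratic Wasserstein distance, and $\|\cdot\|$ for the Hilbert–Schmidt norm of a tensor. Except in Sections 4 and A.5, the data are *normalized*, meaning $|Y|^2=n$. The dimension is arbitrary unless specified.

**Forward and generative processes.** The variance-preserving forward process has marginals $X_\theta=\theta Y+\sqrt{1-\theta^2}Z$, with density $p_\theta$. Put
$$\gamma=\frac{\theta^2}{1-\theta^2},\qquad h=\frac{\theta x}{1-\theta^2},\qquad \Lambda(h)=\log\mathbb E e^{\langle h,Y\rangle}.$$
Thus $\gamma$ is the SNR, and in the coordinate $h$ the noised datum is $\gamma Y+\sqrt\gamma Z$. The exact generative SDE, started at $x$, returns a sample of $Y$ conditioned on $X_\theta=x$. For normalized data this conditional law is
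$$\mu_h(dy)=e^{\langle h,y\rangle-\Lambda(h)}\mu(dy).\tag{1}$$
With $\gamma$ as the clock, the SDE reads
$$dh=\nabla\Lambda(h)\,d\gamma+dB,\tag{2}$$
where $B$ is a Brownian motion. Its solution from $h_0$ has the law of $t\mapsto h_0+tY+B_t$, where $Y\sim\mu_{h_0}$ is the eventual output and is independent of the Brownian motion (see Montanari, 2023).

**Gaussian late starts.** A *Gaussian start* draws the state from $\mathcal N(0,\theta^2C+(1-\theta^2)I)$ for some $C\succeq0$. Equivalently,
$$h\sim q=\mathcal N(0,\gamma I+\gamma^2C).\tag{3}$$
The matrix $C$ may depend on $\mu$ and $\gamma$ in any way. The *fitted start* of Raya and Ambrogioni is $C=\Sigma$, and the standard normal start is $C=I$. Centered low-rank and Fourier models of the data are also included.

The term $\gamma I$ is the forward noise, and it is what makes the start late. Without it one could take $h=0$. By (1) and (2) this is exact, but it replays the whole generative process.

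**Errors.** Let $\nu$ be the output law of the SDE started from $q$. We use
$$e_{\rm init}=\mathrm{TV}\big(\mathrm{Law}(\gamma Y+\sqrt\gamma Z),q\big),\qquad e_{\rm out}=\mathrm{TV}(\mu,\nu),\qquad w=\frac{W_2(\mu,\nu)}{\sqrt n}.$$
Data processing and the diameter of the sphere give
$$w^2/4\le e_{\rm out}\le e_{\rm init}.\tag{4}$$
The probability-flow ODE is a bijection between positive noise levels that transports the true marginals. Hence $e_{\rm init}$ is also the exact error of the deterministic sampler, measured against the true marginal at any positive noise level where it is stopped.

## 3 Theoretical analysis

The generative drift is $-\nabla u$, where $u=-\beta(\log p_\theta+|x|^2/4)$ and $\beta>0$ is the noise rate. For normalized data, up to an additive constant,
$$\frac u\beta=U_J(h):=\frac{|h|^2}{2J}-\Lambda(h),\qquad J=\frac{2\theta^2}{1-\theta^4}.\tag{5}$$
Fixed points are critical points of $U_J$, and the origin is always one. We fix the scale by requiring the first phase to last at least until $J=1$. This corresponds to $\theta^2=\sqrt2-1$ and $\gamma=1/\sqrt2$, the critical point of the two-point model. Define three families of centered laws on spheres of radius $\sqrt n$:

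- $\mathcal S_n$: the origin is **stable** for all $J<1$. Equivalently, $\Sigma\preceq I$.
- $\mathcal U_n$: the origin is the **unique** fixed point for all $J<1$.
- $\mathcal C_n$: the potential is **convex** for all $J<1$. Equivalently, $\nabla^2\Lambda\preceq I$ everywhere.

The potential is coercive, so a unique fixed point is its global minimum. Letting $J\uparrow1$ gives
$$\Lambda(h)\le|h|^2/2\qquad\text{for }\mu\in\mathcal U_n.\tag{6}$$
It follows that $\mathcal C_n\subset\mathcal U_n\subset\mathcal S_n$.

The choice of scale loses no generality. If data of radius $r$ have one of these properties for $J<J_c$, rescaling reduces to our setting with $n=J_cr^2$ and SNR $\gamma/J_c$. Our examples have integer $n$ and $D\le2n$. Their origin is therefore unstable for $J>2$, so the instability does occur at constant SNR.

Below, $\gamma$ may depend on $n$, limits are taken as $n\to\infty$, and all $o(1)$ terms are uniform over the starts in question.

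### 3.1 Late starts around a stable fixed point

We begin with a finite dataset in $\mathbb R^n$:
$$\mu=(1-\eta)\,\mathrm{Unif}\{\pm\sqrt n\,e_i:i\le n\}+\eta\,\mathrm{Unif}\{-1,1\}^n,\qquad\eta=\frac1{\log n}.\tag{7}$$
Its covariance is $I$, so it lies in $\mathcal S_n$. However, the origin soon becomes only metastable. For large $n$, evaluating (5) at $h=J\sqrt n\,e_1$ shows that deeper minima exist once $J>2\log(4n)/n$. A correctly noised axis point has one unusually large coordinate. A draw from the fitted Gaussian lacks this feature, and the sampler attributes it to the rare cube component.

**Theorem 1.** *Fix $\kappa>0$.*

*(a) If $\kappa<1$ and $\gamma\le2\kappa\log n/n$, the fitted start has $e_{\rm init}\to0$ uniformly over $\mathcal S_n$.*

*(b) If $\kappa>1$ and $\gamma\ge2\kappa\log n/n$, then on the dataset (7) every Gaussian start has*
$$\min(e_{\rm out},w^2)\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^2-o(1).$$
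*The fitted start has $e_{\rm out}\to1$.*

Stability of the origin thus gains only a logarithmic factor over knowing the norm of the data. The proofs are in Sections A.1 and A.2.

### 3.2 Late starts around a unique fixed point

One might attribute this failure to the distant minima. Our second example has none. Let $\omega_1,\omega_2$ be independent and uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Given $K$ and $0<\delta\le1/2$, choose a class $j\in\{1,\dots,K\}$ uniformly and set
$$Y=\Big(\sqrt{\tfrac{1+a_j}2}\,\omega_1,\ \sqrt{\tfrac{1-a_j}2}\,\omega_2\Big),\qquad a_j=\delta^j.\tag{8}$$
The classes differ in how they divide the norm between two blocks. Their supports are at distance at least $c\sqrt n$ from one another, with $c=c(K,\delta)>0$.

The sampler reads the class from the order of magnitude of a quadratic statistic of the initial state. Under a Gaussian law, a quadratic polynomial takes values in a bounded number of orders of magnitude with high probability. Most classes are therefore out of reach.

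**Theorem 2.**

*(a) For every $\mu\in\mathcal U_n$ and $\gamma>0$, the fitted start has $e_{\rm init}\le\gamma\sqrt n$.*

*(b) For each $K\ge5$ there is $\delta=\delta(K)$ with the following property. The law (8) lies in $\mathcal U_n$, and if $\gamma\sqrt n\to\infty$, then for every Gaussian start some three classes receive output mass at least $1-1/K-o(1)$. Consequently,*
$$e_{\rm out}\ge1-4/K-o(1),\qquad w^2\ge c^2(1-4/K)-o(1).$$
*The same holds for every log-concave initial law of $h$, with any mean and with covariance at least $\gamma I$.*

Diversity can therefore be lost by starting at an SNR almost $\sqrt n$ times smaller than that of any bifurcation. The proofs are in Sections A.1 and A.3.

### 3.3 Late starts in a convex potential

Convexity allows a much later start, but skewness remains an obstacle. Identify $\mathbb R^2$ with $\mathbb C$. On the sixth roots of unity, put $\chi(\omega)=\omega^3\in\{-1,1\}$ and
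$$\rho(\omega)=\frac{1+\chi(\omega)/2}{6},\qquad\mu=\rho^{\otimes n}.\tag{9}$$
This law is centered and has norm $\sqrt n$. The matrix $\nabla^2\Lambda$ is block diagonal, and each block is the covariance of a random unit vector. Hence $\mu\in\mathcal C_n$. We show that any centered Gaussian start biases every block toward the three lighter vertices.

**Theorem 3.**

*(a) For every $\mu\in\mathcal C_n$ and $\gamma\le1/8$, the fitted start satisfies*
$$e_{\rm init}\le\sqrt n\,(6\gamma)^{3/2},\qquad e_{\rm out}\le\sqrt n\,(6\gamma)^3,\qquad w\le\sqrt{2\gamma}+\sqrt{\frac{8D}{n\log(1/\gamma)}}.$$

*(b) On the dataset (9), consider any start $h=G+\sqrt\gamma Z$, where $G$ is independent of $Z$ and has the same law as $-G$. This includes every Gaussian start. Then:*

- *if $\gamma n^{1/3}\to\infty$, then $e_{\rm init}\ge1/2-o(1)$;*
- *if $\gamma n^{1/6}\to\infty$, then $e_{\rm out}\ge1/2-o(1)$;*
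- *for all $n$ and $\gamma$, $w^2\ge\frac3{32}\tanh^6(\sqrt\gamma/10)$.*

*For the fitted start, both occurrences of $1/2$ can be replaced by $1$.*

For $n^{-1/3}\ll\gamma\ll n^{-1/6}$, the fitted start on (9) is asymptotically singular to the true noised law, yet the stochastic sampler generates the right distribution. No argument that bounds the output error by the initial error can reach this range. The proofs are in Sections A.4–A.6.

## 4 Accuracy of the late start for unnormalized data

The total variation bounds in Theorem 3(a) follow from a more general result. It needs neither normalization nor any assumption on the dynamics after the first phase.

**Theorem 4.** *Let $\mu$ be any centered law with finite covariance $\Sigma$. Suppose that the potential $u$ is convex at one value $\theta_c\in(0,1)$, with SNR $\gamma_c$. For $0<\theta<\theta_c$, put $\varepsilon=2\theta^2/(\theta_c^2-\theta^2)$. The fitted start at $\theta$ satisfies*
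$$e_{\rm init}\le\varepsilon^{3/2}\sqrt{\gamma_c\operatorname{tr}\Sigma},\qquad e_{\rm out}\le\varepsilon^{3}\sqrt{\gamma_c\operatorname{tr}\Sigma}.$$

The proof treats the probability of an output event as a function of the initial state. Convexity bounds the third derivative of this function in Hilbert–Schmidt norm, independently of the dimension. The first two derivatives do not contribute to the error because the fitted start matches two moments.

## 5 Related work

**Symmetry breaking and critical times.** The potential (5), the normalized setting and the fitted start come from Raya and Ambrogioni (2023). Biroli et al. (2024) relate speciation to the covariance spectrum and memorization to the random energy model. Li and Chen (2024) bound the windows in which mixture components are selected. These analyses of class selection follow the correctly initialized process. Our lower bounds must hold for all initial covariances at once.

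**Late initialization.** Zheng et al. (2023) and Fassina et al. (2026) learn the initial law at an intermediate time, and Wang and Vastola (2023) skip early steps using a Gaussian approximation of the score. Fassina et al. select the time by a unimodality test. Theorem 2 shows that a single-well potential does not suffice for log-concave starts, although it does not apply to their normalizing flows.

**Initialization error.** General convergence bounds, such as that of Benton et al. (2024), use the initial divergence and data processing. For $D\asymp n$ they require $\gamma\ll1/n$. Chen and Niles-Weed (2022) find the large-noise asymptotics of distances between fixed smoothed laws with matching moments, which Beyler and Bach (2025) apply to diffusion samplers. Strasman et al. (2026) prove that the reverse dynamics forgets its initialization, with dimension-dependent constants. Hurault et al. (2026) compute the propagated error for Gaussian data. To our knowledge, the sharp worst-case thresholds of Table 1, and lower bounds valid for every covariance, are new.

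**Methods.** The constant $2\log n$ and the truncated second moment method are familiar from sparse detection (Ingster and Suslina, 2003). Lemma 5 is an anisotropic form of a bound of Fathi (2018), and for isotropic data the initial-error rate in Theorem 4 essentially follows from his work. The output bound combines Lemma 5 with an elementary estimate on Appell tensors. These tensors appear in far stronger estimates in work on the KLS conjecture (Balasubramanian and Kasiviswanathan, 2026; see also Bizeul et al., 2026). Section A.3 uses the inequality of Carbery and Wright (2001), and the coupling in Section A.6 follows Eldan and Shamir (2022).

## 6 Discussion and conclusions

For normalized data, the fitted covariance attains the best worst-case threshold among the starts (3) in all three families. The location of the first bifurcation does not, by itself, justify starting near it. Convexity does justify a start at a small constant fraction of the critical SNR, in normalized Wasserstein distance and in dimension $O(n)$. In total variation, even convexity leaves a gap of order $n^{1/6}$.

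These are worst-case statements about exact dynamics. They do not conflict with the gains observed on images, where a late start also reduces discretization error. The example in Theorem 2 is a continuous law, while the other two are finitely supported. Theorems 1(b) and 3(b) concern centered starts, and we have not determined the effect of deliberately biasing the mean.

## References

- Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- Benton, J., De Bortoli, V., Doucet, A. and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
- Beyler, E. and Bach, F. (2025). Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210.
- Biroli, G., Bonnaire, T., De Bortoli, V. and Mézard, M. (2024). Dynamical regimes of diffusion models. *Nature Communications*.
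- Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Chen, H.-B. and Niles-Weed, J. (2022). Asymptotics of smoothed Wasserstein distances. *Potential Analysis*.
- Eldan, R. and Shamir, O. (2022). Log concavity and concentration of Lipschitz functions on the Boolean hypercube. *J. Funct. Anal.*
- Fassina, T., Cardoso, G., Le Corff, S. and Romary, T. (2026). Generalizing score-based generative models for heavy-tailed distributions. arXiv:2603.00772.
- Fathi, M. (2018). Higher-order Stein kernels for Gaussian approximation. arXiv:1812.02703.
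- Ho, J., Jain, A. and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Hurault, S., Moreau, T. and Peyré, G. (2026). Geometry-aware discretization error of diffusion models. arXiv:2605.08392.
- Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Li, M. and Chen, S. (2024). Critical windows: non-asymptotic theory for feature emergence in diffusion models. *ICML*.
- Montanari, A. (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- Raya, G. and Ambrogioni, L. (2023). Spontaneous symmetry breaking in generative diffusion models. arXiv:2305.19693.
- Song, Y. et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Strasman, S., Cardoso, G., Le Corff, S., Lemaire, V. and Ocello, A. (2026). On forgetting and stability of score-based generative models. arXiv:2601.21868.
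- Wang, B. and Vastola, J. (2023). The hidden linear structure in score-based models and its application. Preprint.
- Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge.
- Zheng, H., He, P., Chen, W. and Zhou, M. (2023). Truncated diffusion probabilistic models and diffusion-based adversarial auto-encoders. *ICLR*.

# Supplementary Material

Section A.1 proves the upper bounds for stable and unique fixed points. Sections A.2–A.4 analyze the three examples. Sections A.5 and A.6 prove the upper bounds for convex potentials. Auxiliary notation is local to each section.

## A Mathematical derivations

### A.1 Upper bounds for stable and unique fixed points

Divide $h$ by $\sqrt\gamma$. The fitted start becomes $\mathcal N(0,I+\gamma\Sigma)$. On $\mathcal S_n$ we have $\operatorname{tr}\Sigma^2\le\operatorname{tr}\Sigma=n$, so its relative entropy with respect to $\mathcal N(0,I)$ is
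$$\tfrac12\operatorname{tr}\big(\gamma\Sigma-\log(I+\gamma\Sigma)\big)\le\gamma^2n/4.$$
By Pinsker's inequality it is within $\gamma\sqrt{n/8}$ of $\mathcal N(0,I)$ in total variation.

It remains to compare the true law $P$ with $\mathcal N(0,I)$. With $s=\gamma n$ and $\bar Y=Y/\sqrt n$, the likelihood ratio is
$$L(z)=\mathbb E_{\bar Y}\,e^{\sqrt s\langle z,\bar Y\rangle-s/2}.$$
Primes denote independent copies.

**Proof of Theorem 2(a).** By (6),
$$\mathbb EL(Z)^2=\mathbb Ee^{\gamma\langle Y,Y'\rangle}=\mathbb Ee^{\Lambda(\gamma Y')}\le e^{\gamma^2n/2}.$$
By Jensen's inequality the relative entropy of $P$ is at most $\log\mathbb EL^2$. Hence $\mathrm{TV}(P,\mathcal N(0,I))\le\gamma\sqrt n/2$. The two distances sum to at most $\gamma\sqrt n$. ∎

**Proof of Theorem 1(a).** Let $b=(\log n)^{1/4}$. Define $\tilde L\le L$ by inserting the indicator of $\langle z,\bar Y\rangle\le\sqrt s+b$ in the expectation. A Gaussian shift gives $\mathbb E\tilde L=1-\alpha$, where $\alpha=\mathbb P(Z_1>b)\to0$.

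Write $\tilde L^2$ using two copies $\bar Y,\bar Y'$, and let $R=\langle\bar Y,\bar Y'\rangle$. Given the copies, the expectation over $Z$ is at most $e^{sR}$, by dropping both indicators. It is also at most $M=e^{s/2+b\sqrt s}$, by bounding one factor pointwise.

For $M\ge1$ and real $x$, we have $\min(e^x,M)\le1+x+Mx^2$, as one sees by treating $x\le1$ and $x>1$ separately. Also $\mathbb ER=0$ and $\mathbb ER^2=\operatorname{tr}\Sigma^2/n^2\le1/n$. Therefore $\mathbb E\tilde L^2\le1+Ms^2/n$, and
$$\mathrm{TV}(P,\mathcal N(0,I))=\mathbb E(1-L)_+\le\mathbb E|1-\tilde L|\le\sqrt{2\alpha+Ms^2/n}.$$
Here $Ms^2/n\le n^{\kappa-1+o(1)}\to0$. Since $\gamma\sqrt n\to0$ as well, the claim follows. ∎

### A.2 Lower bound for a stable fixed point

We prove Theorem 1(b). Put $\ell=\log n$ and $g=\sqrt n\,h$. Then $g\sim\mathcal N(0,\Gamma)$ with $\Gamma\succeq2\kappa\ell I$. By (1), the conditional probability of generating one of $\pm\sqrt n\,e_i$ is
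$$\pi_i=\frac{(1-\eta)n^{-1}\cosh g_i}{(1-\eta)n^{-1}\sum_j\cosh g_j+\eta\prod_j\cosh(g_j/\sqrt n)}.\tag{10}$$
Fix $a$ with $1<a<(\kappa+1)^2/(4\kappa)$, and define
$$\lambda=\frac{\kappa+1}{2\kappa a}\in(0,1),\qquad\Gamma'=\Big(\Gamma^{-1}+\frac\lambda nI\Big)^{-1},\qquad v=\frac{\operatorname{tr}\Gamma'}n\ge(1-o(1))\,2\kappa\ell.$$
Let $A$ be the set of indices $i$ such that $\Gamma'_{ii}\le av$ and $\Gamma_{ii}\le\ell\operatorname{tr}\Gamma/n$. Markov's inequality gives $|A|/n\ge1-1/a-1/\ell$. We claim that
$$\mathbb E\sum_{i\in A}\pi_i\to0.\tag{11}$$
Write $M=\max_j|g_j|$.

**The case $M\le n^{1/4}$.** The inequality $\log\cosh x\ge x^2/2-x^4/12$ gives
$$\pi_i\le2\ell n^{-1}e^{|g_i|-|g|^2/(2n)}.$$
We also have $\pi_i\le\pi_i^\lambda$. Gaussian integration and $\log(1+x)\ge x/(1+x)$ give, for $i\in A$,
$$\mathbb Ee^{\lambda|g_i|-\lambda|g|^2/(2n)}\le2\det\Big(I+\frac\lambda n\Gamma\Big)^{-1/2}e^{\lambda^2\Gamma'_{ii}/2}\le2e^{-\lambda v(1-\lambda a)/2}.$$
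Since $1-\lambda a=(\kappa-1)/(2\kappa)$, we obtain
$$\mathbb E[\pi_i;\,M\le n^{1/4}]\le n^{-\lambda(\kappa+1)/2+o(1)}=n^{-(\kappa+1)^2/(4\kappa a)+o(1)}=o(1/n).$$

**The case $M>n^{1/4}$.** For $t>0$,
$$\mathbb P(|g|^2\le t)\le e^{1/2}\,\mathbb Ee^{-|g|^2/(2t)}=e^{1/2}\det(I+\Gamma/t)^{-1/2}\le\sqrt{et/\operatorname{tr}\Gamma}.$$
Together with a Gaussian union bound, this shows that with probability $1-o(1)$ we have $|g|^2\ge\operatorname{tr}\Gamma/\ell$ and $g_i^2\le4\ell\,\Gamma_{ii}$ for all $i$. On this event,
$$g_i^2\le4\ell^3|g|^2/n\qquad(i\in A).\tag{12}$$

If $|g_i|\le M/2$ for all $i\in A$, the first term in the denominator of (10) gives $\sum_{i\in A}\pi_i\le2ne^{-M/2}$.

Otherwise, (12) gives $|g|^2/n\ge M^2/(16\ell^3)$. Integrating $\tanh x\ge x/(1+x)$, valid for $x\ge0$, shows that $\log\cosh x\ge x^2/(2+2|x|)$. Hence, for large $n$,
$$\sum_j\log\cosh\frac{g_j}{\sqrt n}\ge\frac{M^2}{32\ell^3(1+M/\sqrt n)}\ge\frac{Mn^{1/4}}{64\ell^3}\ge2M.$$
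The second term in the denominator of (10) now gives $\sum_{i\in A}\pi_i\le\ell e^{-M}$. Both bounds tend to zero uniformly over $M>n^{1/4}$, which proves (11).

**Conclusion.** The set $\{\pm\sqrt n\,e_i:i\in A\}$ has $\nu$-mass $o(1)$ and $\mu$-mass at least $1-1/a-o(1)$. For $n\ge4$ it is at distance at least $\sqrt n$ from the rest of the support. Thus both $e_{\rm out}$ and $w^2$ are at least $1-1/a-o(1)$. Letting $a\uparrow(\kappa+1)^2/(4\kappa)$ gives the stated bound.

For the fitted start, $\Gamma$ is a multiple of $I$. Then $A$ contains every index, and $e_{\rm out}\to1$. ∎

### A.3 Lower bound for a unique fixed point

We prove Theorem 2(b), taking $n\ge4$. We use two published facts.

*Bessel zeros* (Watson, 1944, Chapter XV). Let $\alpha=n/2-1$, and let $j_k$ be the positive zeros of the Bessel function $J_\alpha$. A coordinate of a uniform unit vector in $\mathbb R^n$ has moment generating function
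$$\Gamma(\alpha+1)(2/x)^\alpha I_\alpha(x)=\prod_k(1+x^2/j_k^2).$$
Moreover, $j_k>\alpha$, $\sum_kj_k^{-2}=1/(4(\alpha+1))$, and $\sum_kj_k^{-4}=1/(16(\alpha+1)^2(\alpha+2))$.

*Anti-concentration* (Carbery and Wright, 2001, Theorem 8). There is a universal $C_0$ such that, for every log-concave probability density, every nonzero polynomial $P$ of degree at most two, and every $t>0$,
$$\mathbb P\big(|P|\le t\,\mathbb E|P|\big)\le C_0\sqrt t.$$

Put $c_k=n/(2j_k^2)$ and $\psi(R)=\sum_k\log(1+c_kR)$. The first fact gives
$$\sum_kc_k=\frac14,\qquad\sum_kc_k^2=\frac1{8(n+2)},\qquad c_k\le\frac8n.\tag{13}$$
Write $h=(h_1,h_2)$ and $R_i=|h_i|^2$. The log moment generating function of the class with parameter $a\in[0,1/2]$ is
$$f(a)=\psi((1+a)R_1)+\psi((1-a)R_2).$$
Given $h$, class $j$ is generated with probability proportional to $e^{f(a_j)}$.

**The fixed point is unique.** Since $0<\psi'\le1/4$, we have $\langle h,\nabla_hf(a)\rangle\le\frac34|h|^2$. The vector $\nabla\Lambda(h)$ is a convex combination of the vectors $\nabla_hf(a_j)$. Thus $\langle h,\nabla U_J(h)\rangle>0$ for $h\ne0$ and $J<1$, so $\mu\in\mathcal U_n$.

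**One statistic selects the class.** Define
$$A=\sum_k\frac{c_k}{(1+c_kR_1)(1+c_kR_2)},\qquad Q=\sum_{i=1}^2\sum_k\Big(\frac{c_kR_i}{1+c_kR_i}\Big)^2,\qquad\xi=\frac{(R_1-R_2)A}{Q}.$$
Differentiation gives $f'(0)=Q\xi$ and $Q/4\le-f''(a)\le4Q$ on $[0,1/2]$. Hence
$$Q(\xi-4a)\le f'(a)\le Q(\xi-a/4).$$
If $j<K$ and $\xi\le a_j/16$, integration gives
$$f(a_j)-f(a_{j+1})\le Q(a_j-a_{j+1})\Big(\xi-\frac{a_j+a_{j+1}}8\Big)\le-\frac{Qa_j^2}{32}.$$
If $j>1$ and $\xi\ge4a_{j-1}$, it gives
$$f(a_{j-1})-f(a_j)\ge Q(a_{j-1}-a_j)\big(\xi-2(a_{j-1}+a_j)\big)\ge\frac{Qa_{j-1}^2}2.$$
Set $E_1=(\delta/16,\infty)$, and $E_j=(\delta^j/16,\,4\delta^{j-1})$ for $1<j<K$. We have shown that
$$j<K,\ \ \xi\notin E_j\quad\Longrightarrow\quad\mu_h(\text{class }j)\le e^{-Q\delta^{2K}/32}.\tag{14}$$

**The statistic occupies few scales.** Let $h$ be log-concave with covariance at least $\gamma I$. In particular, it has a density. Choose $L=L(K)\ge1$ with $3(C_0L^{-1/2}+L^{-1})\le1/K$, and set $\delta=1/(64L^{10})$.

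By anti-concentration and Markov's inequality, there is an event $\Omega$ of probability at least $1-1/K$ on which each of $R_1$, $R_2$ and $|R_1-R_2|$ is within a factor $L$ of its mean. Changing $R_1$ and $R_2$ by factors of at most $L$ changes $A$ and $Q$ by factors of at most $L^2$. Thus there is a deterministic $\xi_0>0$ such that, on $\Omega$,
$$|\xi|\in[L^{-5}\xi_0,\,L^5\xi_0].$$
If $k\ge j+2$, the ratio of a point of $E_j$ to a point of $E_k$ exceeds $1/(64\delta)=L^{10}$. The displayed interval therefore meets at most two of the sets $E_j$.

Finally, $\mathbb ER_1\ge\gamma n$ and $Q$ is increasing in $R_1$. By (13), on $\Omega$,
$$Q\ge\frac{\gamma^2n^2}{8L^2(n+2)(1+8\gamma)^2}\longrightarrow\infty.$$
By (14), on $\Omega$ all but $o(1)$ of the conditional output mass lies in those two classes and class $K$. These three classes do not depend on the draw of $h$, and their total $\mu$-mass is at most $3/K$. The bounds on $e_{\rm out}$ and $w$ follow from the separation of the supports. ∎

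### A.4 Lower bound for a convex potential

We prove Theorem 3(b). For $z\in\mathbb R^2$, let $z_0,z_1,z_2$ be its inner products with the cube roots of unity. They sum to zero. Define the odd function
$$\phi(z)=\frac{\sum_\omega\chi(\omega)e^{\langle z,\omega\rangle}}{\sum_\omega e^{\langle z,\omega\rangle}}=\frac{\sum_k\sinh z_k}{\sum_k\cosh z_k}=\frac{4\prod_k\sinh(z_k/2)}{4\prod_k\cosh(z_k/2)-1}.$$
In particular, $|\phi(z)|\ge\prod_k|\tanh(z_k/2)|$.

Put $\tau=\tanh(\sqrt\gamma/10)$. A normal variable with variance $\gamma$ and any mean lies in $[-\sqrt\gamma/5,\sqrt\gamma/5]$ with probability at most $2/(5\sqrt{2\pi})<1/6$. A union bound gives
$$\mathbb P\big(|\phi(z+\sqrt\gamma Z)|\ge\tau^3\big)\ge1/2\qquad\text{for every }z\in\mathbb R^2.\tag{15}$$

**Output error.** Given $h=(h_1,\dots,h_n)$, the output blocks $y_i$ are independent. The conditional mean of $\chi(y_i)$ is $F(h_i)$, where $F=(1/2+\phi)/(1+\phi/2)$. Since $\phi$ is odd,
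$$\frac{F(z)+F(-z)}2=\frac12-\frac38\cdot\frac{\phi(z)^2}{1-\phi(z)^2/4}\le\frac12-\frac38\phi(z)^2.\tag{16}$$
Let $T=\sum_i\chi(y_i)$ and $\Delta=n\tau^6/8$. Under $\mu$, the statistic $T$ has mean $n/2$ and variance at most $n$.

Condition on $G$ and apply (15) and Hoeffding's inequality. With probability at least $1-e^{-n/18}$ we have $\sum_i\phi(h_i)^2\ge n\tau^6/3$. On this event, (16) shows that at least one of $\sum_iF(h_i)$ and $\sum_iF(-h_i)$ is at most $n/2-\Delta$. These two sums have the same law, so
$$\mathbb P\Big(\sum_iF(h_i)\le n/2-\Delta\Big)\ge\tfrac12(1-e^{-n/18}).$$
The conditional variance of $T$ given $h$ is at most $n$. Chebyshev's inequality gives
$$\nu\Big(T\le\frac{n-\Delta}2\Big)\ge\frac12(1-e^{-n/18})\Big(1-\frac{4n}{\Delta^2}\Big),\qquad\mu\Big(T\le\frac{n-\Delta}2\Big)\le\frac{4n}{\Delta^2}.$$
If $\gamma n^{1/6}\to\infty$, then $\Delta^2/n\to\infty$, and so $e_{\rm out}\ge1/2-o(1)$.

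Taking expectations in (16) and using (15) also gives
$$\mathbb E_\nu T\le n/2-\tfrac3{16}n\tau^6.\tag{17}$$
For the fitted start the output blocks are independent unconditionally, so $\operatorname{Var}_\nu T\le n$. By (17), the same event then has $\nu$-probability tending to one.

**Wasserstein error.** Distinct sixth roots of unity are at distance at least one, so $|T(y)-T(y')|\le2|y-y'|^2$ on the support. Applying this to an optimal coupling and using (17) gives $w^2\ge3\tau^6/32$.

**Initial error.** A correctly noised block has density $(1+\phi/2)p_0$, where $p_0$ is the even density obtained by noising the uniform law on the six roots. By (15), the true mean of $\operatorname{sgn}\phi$ is $\frac12\mathbb E_{p_0}|\phi|\ge\tau^3/4$. Consider the event
$$\sum_i\operatorname{sgn}\phi(h_i)\ge n\tau^3/8.$$
Its true probability is at least $1-64/(n\tau^6)$. Under a symmetric start its probability is at most $1/2$. Under the fitted start the summands are independent and centered, so its probability is at most $64/(n\tau^6)$. Since $\gamma n^{1/3}\to\infty$ implies $n\tau^6\to\infty$, the proof is complete. ∎

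### A.5 Total variation bounds for convex potentials

We use the following Poincaré inequality (Brascamp and Lieb, 1976). If a probability density $e^{-W}$ has $\nabla^2W\succeq I$, then $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ under this density. The first lemma adapts an argument of Fathi (2018) to a general covariance.

**Lemma 5.** *Let $V$ be centered, with covariance $S$ and smooth density $e^{-W}$, where $I\preceq\nabla^2W\preceq bI$. Let $G\sim\mathcal N(0,S)$. If $\Phi$ is smooth with bounded derivatives and $\|\nabla^3\Phi\|\le M$ everywhere, then*
$$|\mathbb E\Phi(V)-\mathbb E\Phi(G)|\le\frac M3\sqrt{\operatorname{tr}\big(S(bS-I)\big)}.$$

*Proof.* Put $\zeta=V-S\nabla W(V)$. Integration by parts gives
$$\mathbb E\nabla W=0,\qquad\mathbb E[\nabla W\,V^\top]=I,\qquad\mathbb E[\nabla W\nabla W^\top]=\mathbb E\nabla^2W.$$
Hence $\zeta$ is orthogonal in $L^2$ to all affine vector fields of $V$, and
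$$\mathbb E|\zeta|^2=\operatorname{tr}(S^2\,\mathbb E\nabla^2W)-\operatorname{tr}S\le\operatorname{tr}\big(S(bS-I)\big).$$
Take $G$ independent of $V$. For $0<a<1$, let $g_a(v)=\mathbb E(\nabla\Phi)(av+\sqrt{1-a^2}G)$. Integrating by parts first in $G$ and then in $V$ gives
$$\frac d{da}\mathbb E\Phi\big(aV+\sqrt{1-a^2}G\big)=\mathbb E\big[\langle g_a(V),V\rangle-\operatorname{tr}(S\nabla g_a(V))\big]=\mathbb E\langle g_a(V),\zeta\rangle.$$
In the last expression we may subtract from $g_a$ the affine field $v\mapsto\mathbb Eg_a(V)+(\mathbb E\nabla g_a(V))v$. The remainder and its gradient both have mean zero. Two applications of the Poincaré inequality bound its $L^2$ norm by $(\mathbb E\|\nabla^2g_a(V)\|^2)^{1/2}\le a^2M$. Apply Cauchy–Schwarz and integrate over $a$. ∎

**Lemma 6.** *Let $\nabla^2W\succeq I$, and let $\pi_h(dv)\propto e^{\langle h,v\rangle-W(v)}dv$. For measurable $f$ with values in $[0,1]$, put $F(h)=\int f\,d\pi_h$. Then $\|\nabla^kF(h)\|\le k!/2$ for all $h$ and all $k\ge1$.*

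*Proof.* Fix $h$, and define
$$E(z,v)=\frac{d\pi_{h+z}}{d\pi_h}(v),\qquad A_k(v)=\nabla_z^kE(0,v).$$
These are the Appell tensors of $\pi_h$, and they are polynomials in $v$. We have $A_0=1$ and $\int A_k\,d\pi_h=0$ for $k\ge1$.

Let $T$ be a symmetric $k$-tensor, with slices $T_i$ obtained by fixing one index. The identity $\partial_{v_i}E=z_iE$ gives
$$\partial_i\langle T,A_k\rangle=k\langle T_i,A_{k-1}\rangle.$$
The Poincaré inequality for $\pi_h$ and induction on $k$ yield
$$\int\langle T,A_k\rangle^2d\pi_h\le k^2\sum_i\int\langle T_i,A_{k-1}\rangle^2d\pi_h\le(k!)^2\|T\|^2.$$
Finally, $\langle T,\nabla^kF(h)\rangle=\int(f-\frac12)\langle T,A_k\rangle\,d\pi_h$, which is at most $k!\|T\|/2$. Take $T=\nabla^kF(h)$. ∎

**Proof of Theorem 4.** Let $V=X_{\theta_c}/\sqrt2$, with density $e^{-W}$ and covariance $S$. Convexity of $u$ says that $-\nabla^2\log p_{\theta_c}\succeq I/2$. On the other hand,
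$$-\nabla^2\log p_{\theta_c}(x)=\frac{I}{1-\theta_c^2}-\frac{\theta_c^2}{(1-\theta_c^2)^2}\operatorname{Cov}(Y\mid X_{\theta_c}=x)\preceq\frac I{1-\theta_c^2}.$$
So Lemma 5 applies with $b=2/(1-\theta_c^2)$. Since $S=(\theta_c^2\Sigma+(1-\theta_c^2)I)/2$, we have $bS-I=\gamma_c\Sigma$. The Poincaré inequality gives $S\preceq I$. Therefore
$$\operatorname{tr}\big(S(bS-I)\big)\le\gamma_c\operatorname{tr}\Sigma.\tag{18}$$

By the Markov property of the forward process, we may write
$$X_\theta=(\theta/\theta_c)X_{\theta_c}+\sqrt{1-\theta^2/\theta_c^2}\,Z,$$
with $Z$ independent of $(Y,X_{\theta_c})$. A scalar multiple of $X_\theta$ is thus $H=\varepsilon V+\sqrt\varepsilon Z$. The same multiple of the fitted start has the law of $H'=\varepsilon G+\sqrt\varepsilon Z$, with $G\sim\mathcal N(0,S)$.

*Initial error.* For $f$ with values in $[0,1]$, put $\Phi(v)=\mathbb Ef(\sqrt\varepsilon v+Z)$. Lemma 6, applied to the standard Gaussian, gives $\|\nabla^3\Phi\|\le3\varepsilon^{3/2}$. By Lemma 5 and (18),
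$$|\mathbb Ef(H/\sqrt\varepsilon)-\mathbb Ef(H'/\sqrt\varepsilon)|\le\varepsilon^{3/2}\sqrt{\gamma_c\operatorname{tr}\Sigma}.$$
Taking the supremum over $f$ proves the first bound.

*Output error.* Fix a Borel set $A$, and let $f(v)=\mathbb P(Y\in A\mid V=v)$. The law of $V$ given $H=h$ is
$$\pi_h(dv)\propto e^{\langle h,v\rangle-\varepsilon|v|^2/2-W(v)}dv.$$
By the Markov property, $F(h)=\int f\,d\pi_h$ is the probability that the sampler started at $h$ ends in $A$. Hence $\mu(A)=\mathbb EF(H)$ and $\nu(A)=\mathbb EF(H')$.

Lemma 6 gives $\|\nabla^3F\|\le3$. The function $\Phi(v)=\mathbb EF(\varepsilon v+\sqrt\varepsilon Z)$ therefore has $\|\nabla^3\Phi\|\le3\varepsilon^3$. By Lemma 5 and (18),
$$|\mu(A)-\nu(A)|=|\mathbb E\Phi(V)-\mathbb E\Phi(G)|\le\varepsilon^3\sqrt{\gamma_c\operatorname{tr}\Sigma}.$$
Taking the supremum over $A$ proves the second bound. ∎

**The total variation bounds in Theorem 3(a).** For $\mu\in\mathcal C_n$ the potential is convex at $J=1$. We may therefore take $\theta_c^2=\sqrt2-1$, which gives $\gamma_c\operatorname{tr}\Sigma\le n$. For $\gamma\le1/8$,
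$$\varepsilon=\frac{2\gamma}{\sqrt2-1-(2-\sqrt2)\gamma}\le6\gamma.$$
Both bounds now follow from Theorem 4. ∎

### A.6 The Wasserstein bound for convex potentials

For $\mu\in\mathcal C_n$, the drift $m=\nabla\Lambda$ in (2) is $1$-Lipschitz. Couple the true and fitted starts as
$$h_0=\gamma Y+\sqrt\gamma Z,\qquad h_0'=\gamma G+\sqrt\gamma Z,$$
where $G\sim\mathcal N(0,\Sigma)$ is independent of $Y$ and $Z$. Then $\mathbb E|h_0-h'_0|^2=2n\gamma^2$. Run (2) from both states for a further time $T$, using the same Brownian motion. Grönwall's inequality gives
$$\mathbb E|m(h_T)-m(h'_T)|^2\le2n\gamma^2e^{2T}.$$

For either process, $m(h_T)$ is the conditional mean of the final output given $(h_0,h_T)$. By the representation following (2), the estimator $(h_T-h_0)/T$ of that output has mean squared error $D/T$. The conditional mean does at least as well. The triangle inequality for $W_2$ therefore gives
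$$W_2(\mu,\nu)\le\sqrt{2n}\,\gamma e^T+2\sqrt{D/T}.$$
Taking $T=\frac12\log(1/\gamma)$ completes the proof of Theorem 3(a). ∎
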